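# How Long a Sample Is Needed to Count the Parts of a Partition Markov Model?

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Partition Markov Model of order $M$ groups the states of $\mathcal S=A^M$ that have the same transition law. We ask how long one stationary trajectory must be to decide whether a fixed number $k$ of parts is enough, or whether every model with $k$ parts loses a fixed amount $\varepsilon$ of log-likelihood per symbol. Suppose that the Cesàro mixing time is known to be at most $|\mathcal S|^\beta$, with $0<\beta<1$, and let
$$\gamma_k(\beta)=\max\Big\{1-\frac1{4k-1},\ 1-\frac{1-\beta}{2k}\Big\}.$$
For every fixed alphabet, $O(M^6|\mathcal S|^{\gamma_k(\beta)})$ symbols suffice, although they visit a vanishing fraction of the states. For the binary alphabet and $k\ge2$, the exponent is optimal: with any smaller one, all procedures fail for some fixed $\varepsilon>0$. In that case, slow mixing leaves the exponent unchanged until the mixing time reaches the square root of the sample size, and raises it afterwards. The lower bound uses chains that run an error-corrected program in their last $M$ symbols, with only $k$ transition laws.

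**Keywords:** Partition Markov Models; number of parameters; minimax lower bound; mixing time; growing order

## 1. Introduction

García and González-López [1,2] introduced Partition Markov Models to find the smallest number of parameters that describes a Markov chain. They proved that, for a fixed order $M$, the Bayesian Information Criterion (BIC) eventually returns the minimal partition, and hence the number of parts. The same models are fitted by Bayesian methods in [3] and by convex clustering in [4]. The consistency proofs in [1,2,4] estimate the transition law of each state, which needs a sample longer than the number of states. Accordingly, the application in [1] takes $M$ just below $\log_{|A|}n$.

The number of parts carries much less information than the partition, so it may remain accessible at larger orders. We determine how much larger, for binary chains. Under a fixed separation and sufficiently fast mixing, one can decide whether $k\ge2$ parts are enough up to order $\frac{4k-1}{4k-2}\log_2n$, to first order. No criterion can improve this constant for all separations. We also find how the constant decreases when mixing is slow.

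Among related results for Markov chains, [5] proves a central limit theorem with growing order, and [6] estimates the number of clusters of a first-order block Markov chain. Neither gives a threshold for our question. The closest techniques concern independent observations. Levi, Ron and Rubinfeld [7] study the clusterability of a collection of distributions. Canonne, Diakonikolas, Kane and Stewart [8] obtain the exponent $6/7$ for testing conditional independence. From [8] we borrow two ideas: estimating a polynomial without bias in each stratum, and hiding rare strata with matched moments among frequent ones (see also [9]). Counting atoms through a squared polynomial is classical [10].

Two difficulties are particular to the present problem. First, thinning a trajectory to independent observations multiplies the sample size by the mixing time, which is far from optimal here. Second, a lower bound cannot choose the frequencies of the states freely. They must be produced by the same $k$ laws that are being counted, and the observer sees the whole path to each state. Our construction protects its memory by repeated decoding and rewriting, a principle familiar from reliable storage [11].

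Section 2 formulates the problem. Section 3 gives the procedure and the lower bound. Section 4 expresses them in terms of the order, and Section 5 concludes. The proofs are in Appendices A and B.

## 2. Preliminaries

Let $(X_t)$ be a stationary Markov chain of order $M$ on an alphabet $A$ of fixed size $q\ge2$. Put $\mathcal S=A^M$ and $p_s=P(\cdot|s)$. The *parts* of the chain are the classes of states with equal $p_s$. A chain with $k$ parts has $k(q-1)$ parameters.

Let $\Pi$ be the induced transition matrix on $\mathcal S$, and let $\bar\Pi_\tau=\tau^{-1}\sum_{t=1}^\tau\Pi^t$.

**Definition 1.** *The Cesàro mixing time $t_{\rm mix}$ is the least $\tau$ such that $\|\bar\Pi_\tau(s,\cdot)-\bar\Pi_\tau(s',\cdot)\|_{TV}\le1/2$ for all $s,s'\in\mathcal S$.*

This is at most a constant times the usual mixing time. When it is finite, the stationary law $\pi$ on $\mathcal S$ is unique.

**Definition 2.** *The loss from using $k$ parts is*
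$$\Delta_k=\min_{|\mathcal L|\le k}\ \sum_{L\in\mathcal L}\sum_{s\in L}\pi(s)\,D\big(p_s\,\|\,P(\cdot|L)\big).$$
*Here $\mathcal L$ ranges over partitions of $\mathcal S$, $D$ is relative entropy, and $P(\cdot|L)$ is the $\pi$-weighted mean of $p_s$ over $L$.*

Thus $\Delta_k$ is the limiting difference, per symbol, between the maximized log-likelihoods of the full chain and of the best model with $k$ parts.

**Definition 3.** *Let $n_k(M,\tau,\varepsilon)$ be the least $n$ for which some randomized test based on $X_1^n$ distinguishes "at most $k$ parts" from "$\Delta_k\ge\varepsilon$", with both errors at most $1/3$, over all chains of order $M$ with $t_{\rm mix}\le\tau$.*

**Example 1.** Draw $P(1|s)$ uniformly from $\{2/6,4/6\}$, or else from $\{1/6,3/6,5/6\}$ with the weights $1/8,3/4,1/8$ used in [8]. The first three moments agree. Three independent successors of $s$ therefore have the same joint law in both cases, and a fourth is needed to tell two parts from three.

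## 3. Counting the Parts from a Short Sample

### 3.1. A Test Based on First Visits

Fix $k\ge1$, put $r=2k$, and let $\tau\le|\mathcal S|$ be a known integer bound on $t_{\rm mix}$. Define
$$n_*=\max\big\{|\mathcal S|^{1-1/(4k-1)},\ \tau^{1/(2k)}|\mathcal S|^{1-1/(2k)}\big\},\qquad N=\lceil M^5n_*/\tau\rceil,\qquad m=N\tau .$$

Extract from the trajectory $rN$ blocks of $\tau$ consecutive transitions. Before each block, skip a number of steps equal to the sum of $\lceil\log_{4/3}(rNM)\rceil$ independent uniform variables on $\{1,\dots,\tau\}$. Divide the blocks into $r$ groups of $N$.

Let $V_i$ be the set of states from which a transition is observed in group $i$, and let $V=\bigcap_iV_i$. For $s\in V_i$, let $Y_i(s)$ be the symbol following the first visit to $s$ in that group. We identify each symbol with its unit vector in $\mathbb R^A$. For a list $\theta=(\theta_1,\dots,\theta_k)$ of laws on $A$, set
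$$U(\theta)=\sum_{s\in V}\prod_{i=1}^k\big\langle Y_{2i-1}(s)-\theta_i,\ Y_{2i}(s)-\theta_i\big\rangle,\qquad d(p,\theta)=\min_i\|p-\theta_i\|_2 .$$

Call $s$ *frequent* if group 1 contains at least $M^2$ transitions from $s$. In that case, let $\hat p_s$ be the empirical law of the first $M^2$ successors.

**Definition 4.** *A list $\theta$ is acceptable if $U(\theta)\le M\sqrt m$ and $d(\hat p_s,\theta)\le M^{-1/4}$ for every frequent $s$. The test declares that $k$ parts are enough if an acceptable list exists.*

**Theorem 1.** *Fix $q$, $k$ and $\sigma,\varepsilon>0$. The test uses at most $C(q,k)M^6n_*$ symbols. The following statements hold with probability tending to one as $M\to\infty$, uniformly over $\tau\le|\mathcal S|$ and over chains with $t_{\rm mix}\le\tau$:*

*(i) if the chain has at most $k$ parts, a list containing all its transition laws is acceptable;*

*(ii) every acceptable list satisfies $\pi\{s:d(p_s,\theta)\ge3\sigma\}<\sigma$;*

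*(iii) if $\Delta_k\ge\varepsilon$, no list is acceptable.*

**Proof.** See Appendix A.1. □

By (ii), an acceptable list also estimates the parameters. It approximates, within $3\sigma$, the law of every part of stationary mass at least $\sigma$.

**Remark 1.** The two terms of $n_*$ can be read informally. If some stationary mass is spread over all of $\mathcal S$, about $n^{2k}/|\mathcal S|^{2k-1}$ of its states are seen $2k$ times. This number must exceed $\sqrt n$, the noise created by more concentrated states. It must also exceed $\tau$, because repetitions may arrive in runs of that length.

### 3.2. The Lower Bound

Call a chain *$\varepsilon$-regular* if its transition probabilities, the stationary masses of its parts, and the total variation distances between the laws of distinct parts are all at least $\varepsilon$.

**Theorem 2.** *Let $k\ge q\ge2$, $0<\beta<1$ and $\gamma'<\gamma_{k-q+2}(\beta)$. There are $\varepsilon>0$ and, for all large $M$, two families $\mathcal F_0,\mathcal F_1$ of $\varepsilon$-regular chains of order $M$ with $t_{\rm mix}\le|\mathcal S|^\beta$, such that:*

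*(i) every chain in $\mathcal F_0$ has exactly $k$ parts;*

*(ii) every chain in $\mathcal F_1$ has exactly $k+3$ parts and $\Delta_k\ge\varepsilon$;*

*(iii) for every test based on $n\le|\mathcal S|^{\gamma'}$ symbols, the maximal errors over the two families add up to at least $1-o(1)$.*

**Proof.** See Appendices A.2 and A.3. □

The set of transition laws is fixed within each family and does not depend on $M$. The difficulty therefore persists when these laws are known.

**Corollary 1.** *If $q=2$, $k\ge2$ and $0<\beta<1$, then*
$$\lim_{\varepsilon\downarrow0}\ \liminf_{M\to\infty}\frac{\ln n_k(M,|\mathcal S|^\beta,\varepsilon)}{\ln|\mathcal S|}=\gamma_k(\beta),$$
*and the same holds with $\limsup$ in place of $\liminf$.*

**Proof.** Combine Theorems 1 and 2, noting that $n_k$ is nonincreasing in $\varepsilon$. □

## 4. The Largest Admissible Order

Let $k^*$ be the smaller of $k+1$ and the number of parts. Call a chain *$\varepsilon$-separated* if $k^*=1$ or $\Delta_{k^*-1}\ge\varepsilon$.

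**Corollary 2.** *Fix $k$ and $0<\beta<1$. Let $M=\lfloor c\log_qn\rfloor$ with $c>0$, and consider the $\varepsilon$-separated chains with $t_{\rm mix}\le|\mathcal S|^\beta$.*

*(i) If $c<1/\gamma_k(\beta)$, then $k^*$ has an estimator that is uniformly consistent in probability, for every fixed $\varepsilon>0$.*

*(ii) If $q=2$, $k\ge2$ and $c>1/\gamma_k(\beta)$, then for some $\varepsilon>0$ there is no such estimator.*

**Proof.** For (i), run the tests for $1,\dots,k$ parts. Return the first value accepted, or $k+1$ if none is. Theorem 1 applies because $\gamma_i(\beta)$ increases with $i$ and $\Delta_i$ does not. Part (ii) follows from Theorem 2. □

The two terms of $\gamma_k$ meet at $\beta_k=(2k-1)/(4k-1)$, which is half of their common value. Table 1 lists the first cases. These are asymptotic limits, and we make no claim about moderate sample sizes.

**Table 1.** Critical values of $M/\log_2n$ for binary chains.

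| $k$ | $\beta_k$ | $0<\beta\le\beta_k$ | $\beta_k<\beta<1$ |
|---|---|---|---|
| 2 | 3/7 | 7/6 | $4/(3+\beta)$ |
| 3 | 5/11 | 11/10 | $6/(5+\beta)$ |
| 4 | 7/15 | 15/14 | $8/(7+\beta)$ |

## 5. Conclusions

Under a fixed separation and a known mixing bound $|\mathcal S|^\beta$ with $\beta<1$, one can decide whether $k$ parts are enough while almost all states remain unobserved. For binary chains, $k\ge2$ and $0<\beta<1$, Corollary 1 gives the exact exponent. Its lower bound applies to every method, including BIC with any penalty and any search algorithm.

For $k\ge q\ge3$, our bounds place the exponent between $\gamma_{k-q+2}(\beta)$ and $\gamma_k(\beta)$. We have not closed that gap. Nor do we determine the exponent for $k=1$, or for one prescribed value of $\varepsilon$.

## Appendix A. Proofs

Throughout, $M$ is large and $C$ denotes constants that do not depend on $M$.

### Appendix A.1. Proof of Theorem 1

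Since $\tau\le n_*\le|\mathcal S|$, we have $M^5n_*\le m\le2M^5n_*$, and each gap has length $O(M\tau)$. This gives the bound on the number of symbols. By Lemma A1, the joint law of the blocks is within total variation $1/M$ of that of independent stationary blocks. We work with the latter.

**Step 1: frequent states.** Generate the successors of each state $s$ from its own i.i.d. list with law $p_s$. By Hoeffding's inequality, outside an event of probability at most $2q^{M+1}\exp(-2M^{3/2}/q)$,
$$\|\hat p_s-p_s\|_2\le M^{-1/4}\quad\text{for all frequent }s.\tag{A1}$$

**Step 2: fluctuations of $U$.** For $y\in A^r$, put
$$Z(y)=\sum_{s\in V}\Big[\prod_{i=1}^r\mathbf 1\{Y_i(s)=y_i\}-\prod_{i=1}^rp_s(y_i)\Big].$$
Telescoping the products gives
$$Z(y)=\sum_{i=1}^r\sum_{s\in V_i}c_i(s)\big[\mathbf 1\{Y_i(s)=y_i\}-p_s(y_i)\big],$$
where $c_i(s)\in[0,1]$ depends only on the groups other than $i$.

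Condition on those groups, and read the transitions of group $i$ in order. Whether the current state is new is known before its successor is drawn. The inner sum is therefore a martingale with $m$ increments, each bounded by one in absolute value. Hence $\mathbb E|Z(y)|\le r\sqrt m$.

Let $\bar U(\theta)=\sum_{s\in V}\prod_{i=1}^k\|p_s-\theta_i\|_2^2$. Then $U(\theta)-\bar U(\theta)$ is a linear combination of the $q^r$ variables $Z(y)$, with coefficients of absolute value at most $2^k$. By Markov's inequality, with probability $1-O(1/M)$,
$$\sup_\theta|U(\theta)-\bar U(\theta)|\le M\sqrt m.\tag{A2}$$
A list containing all the transition laws has $\bar U=0$. So (A1) and (A2) prove (i).

**Step 3: a set of positive mass is detected.** Fix $E\subseteq\mathcal S$ with $\pi(E)\ge\sigma$. We claim that, with probability $1-o(1)$,
$$E\text{ contains a frequent state,}\quad\text{or}\quad|V\cap E|\ge\tfrac12M^4\sqrt{n_*}.\tag{A3}$$
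Let $v(s)=\mathrm{Prob}(s\in V_1)$.

Suppose first that $\sum_{s\in E}v(s)\le m/M^3$. By Chebyshev's inequality, group 1 makes at least $\sigma m/2$ transitions from $E$, except with probability $4/(\sigma^2N)$. By Markov's inequality, $|V_1\cap E|<\sigma m/(2M^2)$, except with probability $2/(\sigma M)$. When both hold, $E$ contains a frequent state.

Suppose instead that $\sum_{s\in E}v(s)>m/M^3$, and let $H=|V\cap E|$. Hölder's inequality and the definition of $n_*$ give
$$\mathbb EH=\sum_{s\in E}v(s)^r\ge\frac{(M^2n_*)^r}{|\mathcal S|^{r-1}}\ge M^4\max\{\tau,\sqrt{n_*}\}.$$
Let $H_b$ be the value of $H$ when block $b$ is deleted. The Efron–Stein inequality [12, Theorem 3.1] states that $\operatorname{Var}H\le\sum_b\mathbb E(H-H_b)^2$ whenever the blocks are independent and $H_b$ does not depend on block $b$.

Here $0\le H-H_b\le\tau$. Also $\sum_b(H-H_b)\le rH$, since a state is lost only if $b$ is the sole block of its group that visits it. Thus $\operatorname{Var}H\le r\tau\,\mathbb EH$, and $\mathrm{Prob}(H<\mathbb EH/2)\le4r/M^4$. This proves (A3).

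**Step 4: conclusion.** Take a finite set of lists $\theta^\circ$, independent of $M$, that approximates every list within $\sigma$ in each entry. Apply (A3) to each set $E=\{s:d(p_s,\theta^\circ)\ge2\sigma\}$ of mass at least $\sigma$.

If $\pi\{d(p_s,\theta)\ge3\sigma\}\ge\sigma$, then $d(p_s,\theta)\ge\sigma$ throughout one of these sets. If that set contains a frequent state, (A1) shows that $\theta$ is not acceptable. Otherwise,
$$U(\theta)\ge\tfrac12\sigma^rM^4\sqrt{n_*}-M\sqrt m>M\sqrt m,$$
because $M\sqrt m\le\sqrt2M^{7/2}\sqrt{n_*}$. This proves (ii). Statement (iii) follows from (ii) and Lemma A2. □

### Appendix A.2. Construction for Theorem 2

We first describe a machine that repeatedly draws a key and emits symbols whose laws depend on the key. We then realize it as a chain of order $M$.

From now on, $A=\mathbb Z_q$, $r=2(k-q+2)$ and $\gamma=\gamma_{r/2}(\beta)$. Since $\gamma>\beta$, we may assume that $\gamma'>\beta$ and $n=\lfloor|\mathcal S|^{\gamma'}\rfloor$. Put $\tau=\lfloor|\mathcal S|^\beta\rfloor$.

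**Constants.** Choose $\eta,B,\kappa,\delta,J,\zeta$ independently of $M$, in the following order.

1. Take $\eta>0$ with $14\eta\le\gamma-\gamma'$ and $2\eta<\beta$, and a prime $B>\max\{q,2/\eta\}$. Put $R=\lceil1/\eta\rceil$, $F=\lfloor M/(B+2)\rfloor$ and $j=\lfloor\eta F\rfloor$.
2. Take $\kappa>0$ so small that $e=\lfloor\kappa F\rfloor$ satisfies $16e\le j$, and a Hamming ball of radius $4e$ in $A^{F-j}$ has at most $q^{\eta F}$ elements.
3. Take $\delta\in(0,1/2)$ so small that $2^F\delta^e\le|\mathcal S|^{-2}$ and $(1-\delta)^{-F}\le|\mathcal S|^{\beta/2}$.
4. Take an integer $J\ge\max\{2/\eta,\,2R\ln q/\delta\}$. Put $\Gamma=BJ$ and $Q=q^{\lfloor(1-3\eta)F/(J+2)\rfloor}$.
5. Take $\zeta\in(0,\kappa)$ so small that $\ell=\lfloor\zeta F\rfloor$ satisfies $(q/\delta)^{R\ell}\le|\mathcal S|^\eta$.

These choices give
$$|\mathcal S|^{1-6\eta}\le Q^\Gamma\le|\mathcal S|,\qquad Q^{2R}(1-\delta)^F\le1.\tag{A4}$$

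**Transition laws.** A *noise symbol* is $0$ with probability $1-\delta$, and is otherwise uniform on the nonzero letters. Let $\nu_y$ be the law of $y$ plus a noise symbol, and put $\vartheta_x=(1-x)\nu_0+x\nu_1$. Fix
$$x_0<x_1=0<x_2<\dots<x_{r-1}=1<x_r$$
such that every $\vartheta_{x_i}$ is strictly positive.

The divided-difference weights $\prod_{l\ne i}(x_i-x_l)^{-1}$ alternate in sign and annihilate polynomials of degree less than $r$. Normalize their absolute values to obtain a probability $\mu_0$ on the $\vartheta_{x_i}$ with $i$ odd, and a probability $\mu_1$ on those with $i$ even. Then
$$\int\vartheta^{\otimes l}\,d\mu_0=\int\vartheta^{\otimes l}\,d\mu_1\qquad(l<r).\tag{A5}$$
Under hypothesis $h\in\{0,1\}$, we use only the laws $\nu_y$ and the support of $\mu_h$. There are $k$ such laws for $h=0$ and $k+3$ for $h=1$.

A *noise vector* $\xi$ consists of $F$ independent noise symbols. There is a map $\varphi:A^F\to\mathbb Z_Q$ with
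$$\mathrm{Prob}(\varphi(\xi)=v)\le2/Q\quad\text{for all }v.\tag{A6}$$
To build it, assign the vectors one at a time to the currently least probable value. Each vector has probability at most $(1-\delta)^F\le1/Q$.

**The register.** The machine holds $\Gamma$ entries from $\mathbb Z_Q$, divided into $B$ cells of $J$ entries. Of these entries, $g$ store a clock $t\in\{0,\dots,T-1\}$. The other $G=\Gamma-g$ store a key $K=(u,w)$, where $u$ has $a$ entries and $w$ has $b=G-a$. There are two designs.

- **Design I**, used if $\gamma=1-1/(2r-1)$. Take $g=1$, $T=\Gamma+1$ and $b=\lceil G/(2r-1)\rceil$. An invalid clock value is read as $T-1$.
- **Design II**, used otherwise. Take $g=\lfloor\beta\Gamma\rfloor-1$, $T=Q^g$ and $b=0$. Store $t=\sum_{i<g}t_iQ^i$ in the modular Gray code $(t_i-t_{i+1}\bmod Q)_{i<g}$, where $t_g=0$.

In both designs, advancing the clock modulo $T$ changes one entry. Moreover, $T$ is coprime to $B$, and $TF=o(\tau)$.

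**The environment.** The following random tables are drawn once, independently for each $u$. Declare $u$ *light* or *heavy* with equal probabilities. All further draws are independent.

- If $u$ is light, draw $W(u,t,\xi)$ uniformly from $\mathbb Z_Q$ for every $a<t\le G$ and $\xi\in A^F$. Draw a law $\psi(u,w,t,l)$ from $\mu_h$ for every $w$, $G<t<T$ and $1\le l\le\ell$.
- If $u$ is heavy, draw for each $a<t\le G$ a list of $R$ uniform elements of $\mathbb Z_Q$. For each $\xi$, let $W(u,t,\xi)$ be a uniformly chosen entry of that list. Set every $\psi(u,w,t,l)$ equal to $\nu_0$.

**One step of the machine.** Let $\xi$ be the noise vector of the preceding step.

1. Advance the clock to $t$. If $1\le t\le a$, set $K_t=\varphi(\xi)$. If $a<t\le G$, set $K_t=W(u,t,\xi)$.
2. Advance a cell index $i\in\mathbb Z_B$ by one. Form a *message* containing $i$, the addresses and values of the one or two entries just written, and the new content of cell $i$.
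3. Write the codeword of this message followed by the marker $\omega$ of Lemma A3, and add a fresh noise vector. This gives a *frame* of $F$ symbols.
4. If $t>G$, replace the first $\ell$ symbols by independent *probes* with laws $\psi(K,t,1),\dots,\psi(K,t,\ell)$. Emit the frame.

There are at most $CQ^{J+2}\le Cq^{(1-3\eta)F}$ messages, so Lemma A3 supplies enough codewords. A *cycle* consists of the steps $t=0,\dots,T-1$. Given the environment, the keys drawn in successive cycles are i.i.d.

**The chain.** Say that a *detection* occurs at a position if the $j$ symbols ending there are within Hamming distance $e$ of $\omega$. Define $p_s$ as follows.

If there is no detection at any of the last $F$ positions of $s$, find the longest suffix of $s$ that is a prefix of $\omega$. Set $p_s=\nu_y$, where $y$ is the next letter of $\omega$.

Otherwise, let $l<F$ be the number of symbols since the last detection. Cut the $BF$ symbols ending at that detection into $B$ frames, and decode each to the message with the nearest codeword, breaking ties by a fixed rule. Recover a register by performing, in chronological order and starting from zero, all the writes listed in these messages. Take the cell index from the last message. Take $\xi$ to be the last frame minus its decoded codeword and marker. Let $p_s$ be the law of symbol $l+1$ of the frame that the machine emits next from this configuration.

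The rule reads at most $(B+1)F\le M$ symbols. It therefore defines a chain of order $M$, which uses only the permitted laws.

### Appendix A.3. Proof of Theorem 2

**Step 1: the chain runs the machine.** From any state, a new detection occurs within $F+j$ steps with probability at least $(1-\delta)^j$. Indeed, after $F$ steps without one, $j$ noiseless steps produce one. The expected waiting time is thus at most $2F|\mathcal S|^{\beta/2}$.

Call a frame *tame* if its noise vector has at most $e$ nonzero entries. A frame fails to be tame with probability at most $2^F\delta^e\le|\mathcal S|^{-2}$.

Consider a tame frame that follows a detection. Including its probes, it has at most $2e$ altered symbols, so it is decoded correctly. A detection occurs at its end. Every intermediate window of length $j$ is within $3e$ of a word at distance greater than $4e$ from $\omega$, by Lemma A3. So there is no earlier detection.

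After $B$ tame frames, the last $B$ messages have consecutive cell indices. From then on, the recovered register changes exactly as the machine prescribes. To see this, note that the new message lists the new writes and the cell carried by the discarded message. Every other write in the discarded message is superseded by a later copy of the cell concerned. Noise vectors are recovered correctly whenever they are needed, since the frames with $t<G$ contain no probes.

Hence, except with probability $o(1)$, the chain follows the machine from $B$ frames after the first new detection until time $2|\mathcal S|$. This bound is uniform in the initial state and the environment.

**Step 2: mixing.** Once the machine is running, wait for one complete cycle, and then for a cycle that starts with cell index $0$. As $B$ and $T$ are coprime, this takes at most $(B+2)T$ frames. Call the resulting time $\rho$. Then $\mathbb E\rho=o(\tau)$, uniformly in the initial state.

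At time $\rho$, the whole key has been redrawn. The subsequent output of the machine is independent of $\rho$, and its law does not depend on the initial state. We can therefore couple two initial states so that their outputs agree after their respective times $\rho$. The corresponding states agree $M$ steps later. Averaging over time gives
$$\max_{s,s'}\|\bar\Pi_\tau(s,\cdot)-\bar\Pi_\tau(s',\cdot)\|_{TV}=o(1).$$
Thus $t_{\rm mix}\le\tau$ for every environment.

**Step 3: regularity and separation.** Since $\pi=\pi\bar\Pi_\tau$, the same coupling shows that the mass of a part equals, up to $o(1)$, the long-run frequency with which the machine uses its law. The markers alone give each $\nu_y$ frequency at least $j/(2qF)$.

Probes make up a fraction $\ell(T-G-1)/(TF)$ of the symbols, and this fraction is bounded away from zero. Fix $\vartheta$ in the support of $\mu_h$. Given the environment, the expected fraction of probes with law $\vartheta$ has the form $\sum_u\mathrm{Prob}(u)f_u$. The variables $f_u\in[0,1]$ are independent, with means at least $\mu_h(\vartheta)/2$. By (A6), the sum has variance at most $(2/Q)^a\to0$.

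So, with probability $1-o(1)$ over the environment, each permitted law has stationary mass at least some constant $c_0>0$. Let $\mathcal F_h$ consist of the chains with this property.

The permitted laws are fixed and strictly positive. Let $2c_1$ be their least pairwise total variation distance. Under $h=1$, any $k$ laws leave one of the $k+3$ permitted laws at distance at least $c_1$ from all of them. Pinsker's inequality gives $\Delta_k\ge2c_0c_1^2$. This proves regularity, (i) and (ii), for a suitable $\varepsilon$.

**Step 4: reduction to cycles.** For (iii), it suffices to show that the two laws of $X_1^n$, averaged over the environments, are at total variation distance $o(1)$.

Let $s_0$ be a fixed state ending in $B$ noiseless frames with consecutive cell indices, which describe clock $T-1$ and key $0$. Start the chain at $s_0$, and discard a number of steps equal to the sum of $M$ independent uniform variables on $\{1,\dots,\tau\}$. By Lemma A1, this simulates a stationary sample up to error $(3/4)^M$. It uses at most $n+M\tau\le2n$ steps.

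By Step 1, it is enough to compare the outputs of $n'=\lceil2n/(TF)\rceil$ cycles of the machine. For each cycle, keep a *record* consisting of $u$, the $b$ noise vectors used to compute $w$, the value $w$, and the probes $z$. Given the records, the output can be generated without knowing $h$ or the environment. It remains to compare the laws of the records.

The values of $u$ have the same joint law under both hypotheses. Given these values, the collections of records belonging to different $u$ are independent. Put $D=Q^a$, so that $\mathrm{Prob}(u)\le C/D$ by (A6).

**Step 5: Design II.** Here $K=u$. By (A4), $T\ge|\mathcal S|^{\beta-7\eta}$ and $D\ge|\mathcal S|^{1-\beta-6\eta}$. Also $n'\le n/T$ and $r(\gamma-\beta)=(r-1)(1-\beta)$. The probability that some key occurs $r$ times is therefore at most
$$C(n')^rD^{1-r}\le C|\mathcal S|^{r(\gamma'-\gamma+13\eta)}\to0.$$
Outside this event, each law $\psi(K,t,l)$ is sampled fewer than $r$ times. By (A5), the records then have the same conditional law under both hypotheses.

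**Step 6: Design I.** Here $\gamma\Gamma-2\le a\le2(r-1)b$. Consequently,
$$D\ge|\mathcal S|^{\gamma-7\eta},\qquad n'\le D|\mathcal S|^{-2\eta},\qquad Q^{-2(r-1)b}\le1/D.$$
The probability that some $u$ occurs more than $R$ times is at most $n'(Cn'/D)^R\to0$.

Condition on values of $u$ outside this event. Squared Hellinger distance is subadditive over independent components. By Lemma A4, its value for the whole collection of records is at most
$$Cn'|\mathcal S|^\eta/D\le C|\mathcal S|^{-\eta}\to0.$$
The total variation distance therefore tends to zero as well. This proves (iii). □

## Appendix B. Auxiliary Results

**Lemma A1.** *If $\tau\ge t_{\rm mix}$, then $\|\bar\Pi_\tau^{\,i}(s,\cdot)-\pi\|_{TV}\le(3/4)^i$ for all $s$ and $i$.*

**Proof.** Put $t=t_{\rm mix}$. The kernel $\bar\Pi_\tau$ is a mixture in which kernels of the form $\bar\Pi_t\Pi^{lt}$ have total weight $t\lfloor\tau/t\rfloor/\tau\ge1/2$. Each of these contracts total variation by a factor $1/2$. Hence $\bar\Pi_\tau$ contracts it by a factor $3/4$. □

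**Lemma A2.** *If $\Delta_k\ge\varepsilon$ and $\sigma=\varepsilon^2/(200q^2)$, then $\pi\{s:d(p_s,\theta)\ge3\sigma\}\ge\sigma$ for every list $\theta$ of $k$ laws.*

**Proof.** Necessarily $\varepsilon\le\ln q$. Mix each $\theta_i$ with the uniform law, giving the latter weight $t=\varepsilon/(4q)$, and call the result $\theta_i'$. Bounding relative entropy by the $\chi^2$ divergence gives
$$D(p\|\theta_i')\le(2q/t)\|p-\theta_i\|_2^2+2qt.$$
Partition the states according to the nearest $\theta_i$. In each part, the mean law minimizes the weighted relative entropy. It follows that $\sum_s\pi(s)d(p_s,\theta)^2\ge\varepsilon^2/(16q^2)$.

Since $d^2\le2$, failure of the conclusion would bound this sum by $9\sigma^2+2\sigma\le11\sigma$, a contradiction. □

The last two lemmas use the constants of Appendix A.2.

**Lemma A3.** *There are a marker $\omega\in A^j$ and a code $\mathcal C\subseteq A^{F-j}$ with the following properties:*

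*(i) each letter occurs at least $j/(2q)$ times in $\omega$;*

*(ii) $|\mathcal C|\ge q^{(1-2\eta)F}/2$, and distinct codewords are at distance greater than $4e$;*

*(iii) for $c\in\mathcal C$, every window of length $j$ in $\omega c\,\omega$, other than the first and the last, is at distance greater than $4e$ from $\omega$.*

**Proof.** Draw $\omega$ and $c$ uniformly. An intermediate window meets at most one copy of $\omega$. Comparing it with $\omega$ pairs each $\omega_i$ either with $\omega_{i+l}$, for a fixed $l\ne0$, or with its own letter of $c$. These pairs form a forest, so their differences are independent and uniform.

By Hoeffding's inequality, the distance is at most $j/4$ with probability at most $\exp(-j/8)$. There are fewer than $F$ windows, $4e\le j/4$, and (i) holds with probability tending to one. So some $\omega$ satisfying (i) has property (iii) for at least half of all words $c$.

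Select codewords greedily among these words, deleting a ball of radius $4e$ each time, as in Gilbert's argument [13]. This gives (ii). □

**Lemma A4.** *In Design I, let $P_h$ be the joint law of $N\le R$ records with a given value of $u$, averaged over the environment under hypothesis $h$. Then*
$$\sum\big(\sqrt{P_0}-\sqrt{P_1}\big)^2\le C|\mathcal S|^\eta Q^{-2(r-1)b}.$$

**Proof.** Condition on the $N\times b$ array of noise vectors, whose law does not depend on $h$. Let $n_t$ be the number of distinct vectors in column $t$, and put $x=\sum_t(N-n_t)$. Let $\mathbf w$ be the corresponding array of entries of $w$. Write $\lambda(\mathbf w)$ and $\chi(\mathbf w)$ for its probabilities when $u$ is light and heavy, respectively.

Let $E$ be the set of arrays that have $r$ equal rows and $\lambda(\mathbf w)>0$. Then
$$|E|\le\binom NrQ^{(N-r+1)b},\qquad\lambda(\mathbf w)=Q^{x-Nb}\quad(\mathbf w\in E).$$
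Each column of an array in $E$ has at most $N-r+1$ distinct values. A heavy $u$ produces that column if its list begins with those values and each distinct noise vector selects the appropriate entry. Hence $\chi(\mathbf w)\ge R^{-Nb}Q^{-(N-r+1)b}$ on $E$, and
$$\sum_{\mathbf w\in E}\frac{\lambda(\mathbf w)^2}{\chi(\mathbf w)}\le CQ^{2x-2(r-1)b}.\tag{A7}$$

Let $\mathbf z$ collect the probes. There are $N\ell$ of them, since $T=G+2$. Given the noise vectors,
$$P_h(\mathbf w,\mathbf z)=\tfrac12\chi(\mathbf w)\,\nu_0^{\otimes N\ell}(\mathbf z)+\tfrac12\lambda(\mathbf w)\,\Psi_h(\mathbf z|\mathbf w),$$
where $\Psi_h$ is the law of the probes for a light $u$. By (A5), $P_0=P_1$ whenever $\mathbf w\notin E$. Moreover, $\nu_0^{\otimes N\ell}(\mathbf z)\ge(\delta/q)^{R\ell}\ge|\mathcal S|^{-\eta}$ and $\sum_{\mathbf z}(\Psi_0-\Psi_1)^2\le2$. By (A7), the conditional squared Hellinger distance is at most
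$$\sum_{\mathbf w,\mathbf z}\frac{(P_0-P_1)^2}{P_0+P_1}\le C|\mathcal S|^\eta Q^{2x-2(r-1)b}.$$

It remains to average over the noise. Two noise vectors coincide with probability at most $(1-\delta)^F$, and the columns are independent. Therefore, by (A4),
$$\mathbb E\,Q^{2x}\le\big(1+R^2(1-\delta)^FQ^{2R}\big)^b\le(1+R^2)^b,$$
which is a constant. □
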